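\documentclass[aps,preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dz}[1]{\|#1\|_{\Z}}

\begin{document}

\title{Counting dense networks with given generalized degrees,\\ and the depth at which hidden variables become visible}
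\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized degrees of a node are the numbers of walks of lengths $1,\ldots,L$ that start from it. For all but a vanishing fraction of the networks on $N$ nodes, and any depth $L\le N^{1/1000}$, we find the number of networks with the same generalized degrees up to a factor $1+o(1)$. We then determine when these integers reveal hidden variables, in ensembles of link density $1/2$ with a bounded, centred, finite-rank modulation of order $N^{-1/2}$ and strength $\lambda$. For $\lambda\le1$ they asymptotically reveal nothing, throughout this range of depths. For $\lambda>1$ there are two sharp transitions: the hidden variables become detectable at depth $\frac14\log_\lambda N$, and partially recoverable at depth $\frac12\log_\lambda N$.
\end{abstract}

\maketitle

\section{Introduction}

The entropy of a constrained ensemble measures how much a list of observables says about a network. For the degree sequence it is known with great precision. McKay and Wormald \cite{MW} found the asymptotic number of dense graphs with given degrees, and their formula has since been extended to other densities and to inhomogeneous sequences \cite{LW,BH,IM}.

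Bianconi, Coolen and Perez Vicente \cite{BCP} embedded the degrees in a hierarchy of generalized degrees $k^\ell=\bc^\ell\one$, $\ell\le L$, where $\bc$ is the adjacency matrix. They asked how tightly these observables constrain a network, and proposed their likelihood in a hidden-variable ensemble as a tool for community detection. Their saddle-point calculation gives the leading order of this entropy for sparse networks at fixed $L$. The case $L=2$ was developed further in \cite{RC}, and a rigorous leading-order theory for sparse graphs with given neighbourhood statistics is given in \cite{BC}. For dense networks the two ends of the hierarchy are understood. In almost every graph three levels give all nodes different labels \cite{VZ}, and $N$ levels determine the graph \cite{OT,LS}. To our knowledge no analogue of the McKay--Wormald formula was available for any $L\ge2$, nor was it known how deep the hierarchy must go before it sees communities that leave the mean degrees unchanged.

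The second question has a Gaussian counterpart. Simchowitz, El Alaoui and Recht \cite{SER} proved that any algorithm needs of order $\log N$ matrix--vector products to find a spike planted in a Gaussian matrix. Such bounds do not transfer automatically to networks, because one exact product with a suitable vector of large integers reveals a whole $0/1$ matrix. Generalized degrees are large integers, and their last digits might carry information that has no Gaussian analogue. The transfer principle of \cite{GLWYZ} overcomes this problem for discrete Gaussian inputs of large variance, but does not cover binary ones.

In this paper we answer both questions for ensembles of link density $1/2$ and depths $L\le N^{1/1000}$. We prove a local limit theorem for all $NL$ generalized degrees jointly, with relative error $o(1)$. From it we obtain an enumeration formula and, for the finite-rank ensembles defined below, sharp thresholds for detection and recovery. The impossibility statements hold for every function of the exact integers, whatever its computational cost.

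The Fourier integral with a quartic correction follows \cite{MW,BH}. Short integer relations were used to control such integrals in \cite{KLP}, and also underlie \cite{GLWYZ}. The new difficulty is that our constraints have huge coefficients which are generated by the network itself. We exclude arithmetic structure in them one level at a time: the local limit theorem at depth $\ell$ verifies its own hypothesis at depth $\ell+1$. This step borrows the notion of arithmetic structure from \cite{RV}, and the idea of comparing with a random lattice point from \cite{Tik}.

Section II gives the definitions and the two theorems. Section III derives the entropy, Section IV applies it to hidden variables, and Section V concludes.

\section{Definitions and formulation of the results}

\subsection{Dense hidden-variable ensembles}

A network is a symmetric $N\times N$ matrix $\bc$ with entries in $\{0,1\}$ and zero diagonal. We also use $\xi=2\bc-\one\one^T+I$, whose off-diagonal entries are $\pm1$. For a symmetric matrix $M$ with zero diagonal, $\Prob_M$ is the law under which the $\xi_{ij}$, $i<j$, are independent with means $M_{ij}$. Thus $\Prob_0$ is the uniform law on all networks.

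Hidden variables $x_1,\ldots,x_N$ are drawn independently from a fixed law $p$. Given these, nodes $i$ and $j$ are linked independently with probability $\frac12Q(x_i,x_j)$, where
\be
Q(x,x')=1+N^{-1/2}\sum_{a=1}^r\lambda_af_a(x)f_a(x').
\label{ens}
\ee
The rank $r$, the real numbers $\lambda_a$ and the functions $f_a$ are fixed. The $f_a$ are bounded, orthonormal and of mean zero under $p$. This is the ensemble of \cite{BCP} with mean connectivity $N/2$. It includes the block models with modulation of this order in which all communities have the same mean degree. We put
\[
\lambda=\max_a|\lambda_a|,\qquad \Lambda={\rm diag}(\lambda_a),\qquad F_{ia}=f_a(x_i),\qquad \hat M=N^{-1/2}F\Lambda F^T .
\]
Given $x$, the network has law $\Prob_M$, where $M$ is $\hat M$ with its diagonal removed. The value $\lambda=1$ is the spectral, or Kesten--Stigum, threshold of the model.

\subsection{Hierarchical constraints}

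Unless stated otherwise,
\[
1\le L\le N^{1/1000},\qquad K=N^{1/100},\qquad m=\lceil K\rceil ,
\]
and $N$ is large. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest modulus of an entry, and $\dz{y}$ for the distance from $y$ to $\Z$. Constants $c,C>0$ may depend on the ensemble. ``With high probability'' means with probability $1-o(1)$.

Let $k=(k^1,\ldots,k^L)$ be an array of vectors in $\Z^N$, and put
\[
k^0=\one,\qquad X=(k^0,\ldots,k^{L-1}),\qquad Y=(k^1,\ldots,k^L).
\]
A network has generalized degrees $k$ exactly when $\bc X=Y$. We call $k$ {\em admissible} if $X$ has rank $L$, $0\le k_i^\ell\le N^\ell$, the product $k^a\cdot k^b=w_{a+b}$ depends only on $a+b$, and $w_1,w_3,\ldots,w_{2L-1}$ are even. Apart from the rank condition, these properties hold in every network, and $w_j$ is then the total number of walks of length $j$.

Let $P$ be the orthogonal projection onto the column space of $X$, and let
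\[
\cV=\{\Theta X^T+X\Theta^T:\ \Theta\in\R^{N\times L}\},\qquad D=\dim\cV=NL-\tbinom L2 .
\]
Equivalently, $\cV$ consists of the symmetric $B$ with $u^TBu'=0$ for all $u,u'\in\ker X^T$. Since $X^TY$ is symmetric, there is a unique $T\in\cV$ with
\[
TX=2Y-\one\one^TX+X .
\]
The constraint $\bc X=Y$ then reads $P\xi+\xi P-P\xi P=T$. We define
\be
\Delta=\det(w_{a+b})_{0\le a,b<L},\qquad \cZ=2^{L/2}(2/\pi)^{D/2}\Delta^{-(N-L+1)/2},\qquad s_{ij}=P_{ii}+P_{jj}.
\ee
Note that $1\le\Delta\le N^{L^2}$. Both $\Delta$ and $\tr T^2$ depend only on $w=(w_0,\ldots,w_{2L})$.

We need two further conditions on $k$. It is {\em delocalized} if
\[
\max_iP_{ii}\le K^2/N,\qquad |T|_\infty\le K^3/\sqrt N .
\]
For $\phi\in\R^L$ put $|\phi|_X=N^{-1/2}|X\phi|$. A set $J$ of $m$ nodes is a {\em good block} if
\be
\max_{i\in J}\dz{(X\phi)_i}\ \ge\ \frac1{\log N}\min\Big(1,\ \min_{n\in\Z^L}|\phi-n|_X\Big)\qquad\mbox{for all }\phi\in\R^L .
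\label{good}
\ee
The array is {\em aperiodic} if there are at least $N/(2m)$ disjoint good blocks. This condition does not involve the last level $k^L$, and for $L=1$ it is automatic.

\subsection{Entropy and visibility of the hidden variables}

Let $\Prob_M(k)$ be the probability that the generalized degrees equal $k$. The entropy of \cite{BCP} is $\Omega_L[k|x]=N^{-1}\log\Prob_M(k)$. The number of networks with generalized degrees $k$ is ${\cal N}(k)=2^{\binom N2}\Prob_0(k)$.

\begin{theorem}\label{thm1}
Let $L\le N^{1/1000}$.

(a) Uniformly over admissible, delocalized and aperiodic arrays,
\be
{\cal N}(k)=2^{\binom N2}\,\cZ\,\exp\Big(-\tfrac14\tr T^2+\Psi+o(1)\Big),
\label{count}
\ee
where
\[
\Psi=L-\frac14\sum_iT_{ii}^2-\frac1{12}\sum_{i<j}\big(T_{ij}^4-6s_{ij}T_{ij}^2+3s_{ij}^2\big).
\]
In particular, for large $N$ every such array is realized by a network.

(b) For all but a fraction $o(1)$ of the networks on $N$ nodes, the generalized degrees have these three properties and $\Psi=o(1)$.
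\end{theorem}

We call the hidden variables {\em undetectable} at depth $L$ if the total variation distance between the laws of $k$ in the ensemble (\ref{ens}) and under $\Prob_0$ tends to $0$. They are {\em detectable} if it tends to $1$. They are {\em unrecoverable} if $N^{-1}|F^T\hat v|^2\to0$ in probability for every unit vector $\hat v\in\R^N$ that is a function of $k$.

\begin{theorem}\label{thm2}
Consider the ensemble (\ref{ens}) and fix $\epsilon>0$.

(a) If $\lambda\le1$, the hidden variables are undetectable and unrecoverable for all $L\le N^{1/1000}$.

(b) If $\lambda>1$, they are undetectable for $L\le(\frac14-\epsilon)\log_\lambda N$, and detectable for $L\ge(\frac14+\epsilon)\log_\lambda N$.

(c) If $\lambda>1$, they are unrecoverable for $L\le(\frac12-\epsilon)\log_\lambda N$. For $L\ge(\frac12+\epsilon)\log_\lambda N$ there is a unit vector $\hat v(k)$ with $N^{-1}|F^T\hat v|^2\to1-\lambda^{-2}$ in probability.
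\end{theorem}

\section{Asymptotic evaluation of the entropy}

In the first three subsections, $k$ is a fixed admissible, delocalized and aperiodic array.

\subsection{Derivation of an integral formula}

A {\em relation} is a vector $u\in\Z^N$ with $X^Tu=0$. It is {\em short} if $\sum_i|u_i|\le K^3$. We write $X_J$ for the submatrix formed by the rows in $J$.

\begin{lemma}\label{short}
Let $J$ be a good block. The rows of $X_J$ generate $\Z^L$, and $\ker X_J^T$ is spanned by short relations. For each $i\notin J$ there is a short relation supported on $J\cup\{i\}$ with $u_i=1$.
\end{lemma}

\begin{pf}
By (\ref{good}), $X_J\phi\in\Z^J$ implies $\phi\in\Z^L$, which is the first claim. Delocalization gives $|X\phi|_\infty\le K|\phi|_X$. Suppose that $z\in\Z^J$ and $|z-X_J\phi|<(3K\log N)^{-1}$. Then (\ref{good}) provides $n\in\Z^L$ with $|X(\phi-n)|_\infty<1/3$, so $z=X_Jn$.

Let $\cL=\Z^J\cap\ker X_J^T$. Its dual $\cL^*$ is the orthogonal projection of $\Z^J$ onto $\ker X_J^T$. We have just shown that nonzero vectors of $\cL^*$ have length at least $(3K\log N)^{-1}$. By Banaszczyk's transference theorems \cite{Ban}, the largest successive minimum and the covering radius of a lattice are each at most its rank divided by the shortest nonzero length in the dual. For $\cL$ both are therefore at most $3mK\log N$. Since $m^{3/2}K\log N=o(K^3)$, the second claim follows.

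Applying (\ref{good}) to small $\phi$ and rescaling gives $|\phi|_X\le|X_J\phi|\log N$ for all $\phi$. Hence $|(X\phi)_i|\le K|X_J\phi|\log N$, and row $i$ of $X$ equals $y^TX_J$ for a real $y$ with $|y|\le K\log N$. It also equals $z^TX_J$ for an integer $z$. Translating $z$ by $\cL$, we may assume that $|z-y|\le3mK\log N$. The relation with $u_i=1$ and $u_J=-z$ is then short.
\end{pf}

We give matrices the scalar product $\langle B,B'\rangle=\frac12\tr B^TB'$ and the associated norm $\|B\|$. Among symmetric matrices, the orthogonal projection onto $\cV$ is $\cP B=PB+BP-PBP$. Let $\Gamma$ be the lattice of integer matrices in $\cV$.

By Lemma \ref{short}, $X$ forms the first $L$ columns of a unimodular matrix $G$. Thus $\Gamma$ consists of the matrices
\[
G\begin{pmatrix}B_1&B_2^T\\ B_2&0\end{pmatrix}G^T,\qquad B_1=B_1^T\in\Z^{L\times L},\quad B_2\in\Z^{(N-L)\times L}.
\]
Write $G$ as an orthogonal matrix times a block upper triangular one with diagonal blocks $G_1,G_2$. Then $|\det G_1|=|\det G_2|^{-1}=\Delta^{1/2}$. The maps $B_1\mapsto G_1B_1G_1^T$ and $B_2\mapsto G_2B_2G_1^T$ have Jacobians $\Delta^{(L+1)/2}$ and $\Delta^{(N-2L)/2}$. Diagonal matrix units have norm $2^{-1/2}$, so
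\be
{\rm vol}(\cV/\Gamma)=2^{-L/2}\Delta^{(N-L+1)/2}.
\label{vol}
\ee

For $B=\Theta X^T+X\Theta^T$ we have $\langle B,\xi-T\rangle=2\,\tr\Theta^T(\bc X-Y)$. The lattice $\Gamma$ is generated by such matrices with integer $\Theta$, together with the matrices $k^a(k^a)^T$, $a<L$. For the latter the scalar product is $k^a\cdot\bc k^a-w_{2a+1}$, which is even. Hence $B\mapsto e^{i\pi\langle B,\xi-T\rangle}$ is a character of $\cV/\Gamma$, and it is trivial exactly when $\bc X=Y$. With $\mu$ the Haar probability measure,
\be
\Prob_M(k)=\int_{\cV/\Gamma}\E\,e^{i\pi\langle B,\xi-T\rangle}\,d\mu(B).
\label{fourier}
\ee

Only the off-diagonal part $B^\circ=B-\cD B$ is coupled to $\xi$; here $\cD$ extracts the diagonal. Every $B\in\cV$ equals $PA+A^TP$, where $A=B(I-P/2)$ has $\|A\|\le\|B\|$. By the Cauchy--Schwarz inequality,
\be
|B|_\infty\le3KN^{-1/2}\|B\|,\qquad\|\cD B\|\le2KN^{-1/2}\|B\|\qquad(B\in\cV).
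\label{flat}
\ee
The operator $\cC=\cP\cD$ on $\cV$ thus has norm at most $4K^2/N$. Its trace is $\sum_i(2P_{ii}-P_{ii}^2)=2L+o(1)$, so $\det(1-\cC)=e^{-2L+o(1)}$. Since $\|B^\circ\|^2=\langle B,(1-\cC)B\rangle$, we obtain for $a>0$
\be
\frac1{{\rm vol}(\cV/\Gamma)}\int_\cV e^{-a\pi^2\|B^\circ\|^2/2}\,dB=\cZ\,a^{-D/2}e^{L+o(1)} .
\label{gauss}
\ee

\subsection{Reduction to a single saddle point}

Put $\cE(B)=\sum_{i<j}\dz{B_{ij}}^2$ and $\cM=\{B\in\cV:|B|_\infty<1/2\}$. The set $\cM$ embeds in $\cV/\Gamma$.

\begin{lemma}\label{minor}
With $a=1-K^7/N$,
\[
\int_{(\cV/\Gamma)\setminus\cM}e^{-a\pi^2\cE(B)/2}\,d\mu(B)\le\cZ\,e^{-\sqrt N}.
\]
\end{lemma}

\begin{pf}
Since $\cZ\ge\exp(-CNL^2\log N)$, the region $\cE>NK$ contributes at most $\cZ e^{-N}$. Suppose that $\cE(B)\le NK$. Call node $i$ {\em heavy} if $\sum_{j\ne i}\dz{B_{ij}}^2>\sqrt N$. Let $I$ be the set of heavy nodes and $S$ its complement, so that $|I|\le2K^{51}$. Define $\cV_S,\Gamma_S,\cM_S,\Delta_S$ from $X_S$. We claim that
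\be
B_{SS}\in\cM_S+\Gamma_S .
\label{rigid}
\ee

Call two distinct nodes $i,j$ {\em partners} if $\dz{B_{ij}}>K^{-13}$. A node of $S$ has at most $K^{76}$ partners. Fix $i,j\in S$, possibly equal. Choose a good block $J\subset S$ avoiding $i$, $j$ and the partners of $j$. Then choose a good block $J'\subset S$ avoiding $J\cup\{i,j\}$ and all partners of nodes in $J\cup\{i\}$. Both choices are possible, since $O(K^{77})$ nodes are excluded and there are at least $cK^{99}$ disjoint good blocks.

Let $u,u'$ be the short relations of Lemma \ref{short} for $(J,i)$ and $(J',j)$. In the identity $u^TBu'=0$, the entry $B_{ij}$ has coefficient one. Every other entry that occurs is within $K^{-13}$ of an integer. Hence $\dz{B_{ij}}\le K^{-7}$.

We can therefore write $B_{SS}=B'+B''$, with $B'$ symmetric and integer and $|B''|_\infty\le K^{-7}$. For any short relations $u,u'$ supported on $S$, the integer $u^TB'u'=-u^TB''u'$ has modulus at most $1/K$, so it vanishes. Such relations span $\ker X_S^T$ by Lemma \ref{short}. Thus $B'\in\Gamma_S$, which proves (\ref{rigid}). In particular, $I$ is nonempty outside $\cM+\Gamma$.

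Now fix a nonempty $I$ with $|I|\le2K^{51}$. Restriction to $S\times S$ is a surjective homomorphism $\cV/\Gamma\to\cV_S/\Gamma_S$, so it preserves Haar measure. Delocalization gives
\[
X_S^TX_S\succeq(1-|I|K^2/N)X^TX,\qquad\Delta_S\ge(1-|I|K^2/N)\Delta .
\]
The projection associated with $X_S$ therefore has diagonal entries at most $2K^2/N$. As $S$ contains a good block, (\ref{vol}) and (\ref{gauss}) apply to $X_S$. The integral of $e^{-a\pi^2\cE/2}$ over $\cM_S$ is consequently at most
\[
\cZ\,\Delta^{|I|/2}\,e^{|I|K^2}(\pi/2)^{|I|L/2}\,a^{-D/2}e^{2L}\le\cZ\,e^{K^9|I|}.
\]
When the heavy set is $I$, we have $\cE(B)\ge\cE(B_{SS})+|I|\sqrt N/2$. This set thus contributes at most $\cZ\exp[(K^9-2\sqrt N)|I|]$. There are at most $N^n$ sets of size $n$, and summation over $n\ge1$ completes the proof.
\end{pf}

\subsection{Evaluation of the saddle-point contribution}

\begin{proposition}\label{llt}
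Suppose that $|M|_\infty\le C_0N^{-1/2}$, and put $R=T-\cP M$. Uniformly for fixed $C_0$,
\[
\Prob_M(k)=\cZ\exp\big(-\tfrac12\|R\|^2+\Psi_M+o(1)\big),
\]
where, with products taken entrywise,
\[
\Psi_M=L-\frac14\sum_iR_{ii}^2-\sum_{i<j}\Big[\frac{M^2(R^2-s)}2+\frac{M(R^3-3sR)}3+\frac{R^4-6sR^2+3s^2}{12}\Big]_{ij}.
\]
Moreover $|R|_\infty\le CK^3/\sqrt N$ and $\Psi_M=O(K^{12})$.
\end{proposition}

The case $M=0$ is Theorem \ref{thm1}(a).

\begin{pf}
The Cauchy--Schwarz inequality gives $|\cP M|_\infty\le CK^2/\sqrt N$, and the last two bounds follow. Put $t=((1-\cC)^{-1}R)^\circ$, so that $\langle B^\circ,t\rangle=\langle B,T-M\rangle$ for all $B\in\cV$. By (\ref{flat}), $\|\cC R\|\le2KN^{-1/2}\|\cD R\|\le CK^4/\sqrt N$. Using (\ref{flat}) again,
\be
t_{ij}=R_{ij}+O(K^5/N)\quad(i\neq j),\qquad\|t\|^2=\|R\|^2+\tfrac12\sum_iR_{ii}^2+o(1).
\label{tR}
\ee

We have $\langle B,\xi-T\rangle=\langle B^\circ,\xi-M-t\rangle$ for $B\in\cV$. In particular $\langle t,\xi-M-t\rangle=0$ whenever $\bc X=Y$. We may therefore tilt (\ref{fourier}) into
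\[
\Prob_M(k)=\int\Phi(\pi B^\circ)\,d\mu(B),\qquad\Phi(\theta)=\E\exp\langle t+i\theta,\xi-M-t\rangle,
\]
with the scalar product extended bilinearly.

Let $\cM_0=\{B\in\cV:|B|_\infty\le K^8/\sqrt N\}$. A sign with mean $y$ has second, third, fourth and fifth cumulants $1-y^2$, $-2y+O(y^3)$, $-2+O(y^2)$ and $O(y)$. Taylor expansion therefore gives, for $\theta=\pi B^\circ$ with $B\in\cM_0$,
\be
\Phi(\theta)=\exp\Big(-\tfrac12\|t\|^2-\tfrac12\|\theta\|^2-h(t+i\theta)+O(K^{48}/N)\Big),
\label{taylor}
\ee
where $h(z)=\sum_{i<j}[\frac12M^2z^2+\frac13Mz^3+\frac1{12}z^4]_{ij}$. In particular $\Phi(0)=\exp(-\frac12\|t\|^2+O(K^{12}))$.

The tilted signs have means $O(K^3/\sqrt N)$, hence variances at least $a=1-K^7/N$. For $a$ near $1$ we have $1-a\sin^2y\le e^{-ay^2}$ on $[-\pi/2,\pi/2]$. Near zero this follows by expansion, and elsewhere from $\cos^2y<e^{-y^2}$ by compactness. Consequently
\[
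|\Phi(\pi B^\circ)|\le\Phi(0)\,e^{-a\pi^2\cE(B)/2}\qquad\mbox{for all }B\in\cV .
\]

We measure all contributions in units of $\cZ e^{-\|t\|^2/2}$. By Lemma \ref{minor}, the complement of $\cM$ contributes at most $\exp(CK^{12}-\sqrt N)$. Under the Gaussian weight in (\ref{gauss}), each entry of $B$ has variance $O(K^2/N)$, by (\ref{flat}). Hence $\cM\setminus\cM_0$ contributes at most $\exp(CK^{12}-cK^{14})$.

By (\ref{gauss}) and (\ref{taylor}), $\cM_0$ contributes $e^{L+o(1)}\E[e^{-h(t+i\theta)+o(1)};\cM_0]$, where $\theta$ is now a standard Gaussian vector in $\{B^\circ:B\in\cV\}$. On the convex set $\cM_0$, the function $h(t+i\theta)$ has Lipschitz constant $O(K^{24}/\sqrt N)=o(1)$. Extend its real and imaginary parts to the whole space with the same constant. This changes the mean by $o(1)$, because the complement of $\cM_0$ has probability at most $e^{-cK^{14}}$ and the second moments are polynomially bounded. By Gaussian concentration the contribution is
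\[
\exp\big(L-\E h(t+i\theta)+o(1)\big).
\]
This is at least $e^{-CK^{12}}$, so it dominates the other two.

Finally, let $e_{ij}$ be the symmetric matrix unit. The variance of $\theta_{ij}$ is $\langle\cP e_{ij},(1-\cC)^{-1}\cP e_{ij}\rangle=s_{ij}+O(K^4/N^2)$. Together with (\ref{tR}), this identifies $\E h(t+i\theta)$ with the sum over $i<j$ in $\Psi_M$, up to $O(K^{14}/\sqrt N)=o(1)$.
\end{pf}

\subsection{Typical generalized degrees are delocalized}

We now draw the network from the ensemble (\ref{ens}). The uniform ensemble is the case $r=\lambda=0$. Put
\[
\omega=e^{\sqrt{\log N}},\qquad\delta=\omega L^6N^{-1/2},\qquad\lambda_+=\max(\lambda,1),\qquad\zeta=\omega^2L^9\lambda_+^L .
\]
Let $H=\xi/\sqrt N$ and $e=\one/\sqrt N$. Let $U=F/\sqrt N$ have columns $u_a$, and put $H_0=H-U\Lambda U^T$.

The polynomials defined by $\chi_{-1}=0$, $\chi_0=1$ and $\chi_{\ell+1}(y)=y\chi_\ell(y)-\chi_{\ell-1}(y)$ are orthonormal for the semicircle law on $[-2,2]$. Their generating function is $(1-zy+z^2)^{-1}$. The resolvent identity therefore gives, for any matrix $E$,
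\be
\chi_\ell(H_0+E)=\chi_\ell(H_0)+\sum_{j<\ell}\chi_{\ell-1-j}(H_0)\,E\,\chi_j(H_0+E).
\label{duhamel}
\ee

We use the following consequence of the isotropic semicircle law (Theorems 2.2 and 2.3 and Remark 2.4 of \cite{KY}) and of the bound on extreme eigenvalues in \cite{EYY}. Let $H'$ be real symmetric, with independent centred entries of variances $(1+\delta_{ij})/N$, bounded by $CN^{-1/2}$. Let $y,y'$ be deterministic unit vectors. Then, with probability $1-O(N^{-10})$, we have $\|H'\|_\op\le2+N^{-1/2}$ and
\[
|y^T(H'-z)^{-1}y'-m_{\rm sc}(z)\,y^Ty'|\le\omega LN^{-1/2}
\]
on the boundary of the rectangle $|{\rm Re}\,z|\le2+L^{-2}$, $|{\rm Im}\,z|\le L^{-2}$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law.

Given $x$, the matrix $H_0$ is within $O(N^{-1/2})$ in operator norm of such an $H'$: normalize the off-diagonal variances and insert an independent diagonal. On the contour this changes the resolvent by $O(L^4N^{-1/2})$, and there $|\chi_\ell|\le CL$ for $\ell\le L$. We apply Cauchy's formula to $\chi_j\chi_\ell$, using $e$, the $u_a$ and the coordinate vectors as test vectors. The vectors $e,u_1,\ldots,u_r$ have coordinates $O(N^{-1/2})$, and with high probability they are orthonormal up to $O(\delta)$. We conclude that with high probability $\|H_0\|_\op\le2+CN^{-1/2}$ and the following holds.

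\medskip\noindent
(O) The vectors $\chi_\ell(H_0)e$ and $\chi_\ell(H_0)u_a$, for $0\le\ell\le L$ and $a\le r$, have all coordinates $O(\delta)$. Their Gram matrix differs from the identity by $O(\delta)$ in each entry.
\medskip

Put $v_\ell=\chi_\ell(H)e$, which is a function of $k^1,\ldots,k^\ell$. Put also $b_\ell=U^Tv_\ell$ and $\varepsilon_\ell=U^T\chi_\ell(H_0)e$. By (\ref{duhamel}),
\be
v_\ell=\chi_\ell(H_0)e+\sum_{j<\ell}\chi_{\ell-1-j}(H_0)U\Lambda b_j .
\label{v}
\ee
Under (O) we have $\varepsilon_\ell=O(\delta)$ and $b_\ell=\varepsilon_\ell+\Lambda b_{\ell-1}+O(\delta\sum_{j<\ell}|b_j|)$. Since $L^2\delta\to0$, induction gives
\be
|b_\ell|\le C(\ell+1)\delta\lambda_+^\ell,\qquad b_\ell=\sum_{j\le\ell}\Lambda^{\ell-j}\varepsilon_j+O(L^3\delta^2\lambda_+^\ell).
\label{b}
\ee

When $k^0,\ldots,k^L$ are independent, let $q_0,\ldots,q_L$ be their Gram--Schmidt orthonormalization. Put $g_i=\sqrt N(q_0(i),\ldots,q_L(i))$. Since $Tk^{\ell-1}-2k^\ell$ lies in the span of $k^0,\ldots,k^{\ell-1}$, the matrix $T$ is tridiagonal in this basis:
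\be
T=\sum_{\ell=0}^{L-1}\alpha_\ell\,q_\ell q_\ell^T+\sum_{\ell=1}^L\beta_\ell\,(q_\ell q_{\ell-1}^T+q_{\ell-1}q_\ell^T).
\label{tri}
\ee
Here $\alpha_\ell=q_\ell^T\xi q_\ell$ and $\beta_\ell=q_\ell^T\xi q_{\ell-1}$ are the Lanczos coefficients.

For the rest of this section we assume that
\be
\lambda_+^L\le N^{1/2-\epsilon}\quad\mbox{for a fixed }\epsilon>0 .
\label{range}
\ee
If $\lambda\le1$ then $\zeta\le K$, and if $\lambda>1$ then $L=O(\log N)$. In both cases $L\zeta=o(\sqrt N)$.

\begin{lemma}\label{arch}
With high probability $k^0,\ldots,k^L$ are independent and, for all $i$ and $\ell$,
\be
|g_i|\le K,\qquad|\alpha_\ell|\le\zeta,\qquad|\beta_\ell-\sqrt N|\le\zeta,\qquad\|PF\|\le\zeta .
\label{typ}
\ee
\end{lemma}

\begin{pf}
By (O), (\ref{v}) and (\ref{b}), the $v_\ell$ have coordinates $O(\delta)$. Their Gram matrix differs from the identity by $O(\delta')$ in each entry, where $\delta'=L^2\delta\lambda_+^L=o(1/L)$. Their orthonormalization is again $q_0,\ldots,q_L$. Hence $|q_\ell-v_\ell|\le C\sqrt L\,\delta'$, and the change of basis has operator norm at most $2$. This gives $|g_i|\le C\sqrt{NL}\,\delta\le K$ and $\|PF\|\le C\sqrt{NL}\max_\ell|b_\ell|\le\zeta$. The bounds on $\alpha_\ell$ and $\beta_\ell$ follow from $Hv_\ell=v_{\ell+1}+v_{\ell-1}$ and $\|H\|_\op\le C$.
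\end{pf}

By (\ref{tri}), the bounds (\ref{typ}) imply that $k$ is delocalized and that $\|T\|\le2\sqrt{NL}$. They are inherited by all truncations $(k^1,\ldots,k^\ell)$. Together with (\ref{flat}) they also give
\be
\|\cP\hat M\|\le C\zeta,\qquad\|\cP M-\cP\hat M\|\le CK/\sqrt N .
\label{PM}
\ee

\subsection{Typical generalized degrees are aperiodic}

We first compare the law of $k$ with a law that has independent rows. For an array satisfying (\ref{typ}) we have $(1,k_i^1,\ldots,k_i^L)^T=\sigma g_i$, where the lower triangular matrix $\sigma$ depends only on $w$. Its diagonal entries are $\sigma_0=1$ and $\sigma_\ell=\sigma_{\ell-1}\beta_\ell/2$. Thus $\sqrt N/4\le\sigma_\ell\le N^\ell$ for $\ell\ge1$.

Fix such a $w$. For any $\kappa\in\Z^L$ define $g=(1,g^1,\ldots,g^L)^T=\sigma^{-1}(1,\kappa)^T$ and
\[
\nu_w(\kappa)=\prod_{\ell=1}^L(2\pi\sigma_\ell^2)^{-1/2}e^{-(g^\ell)^2/2}.
\]
Given the earlier coordinates, $g^\ell$ runs over a translate of $\sigma_\ell^{-1}\Z$. Let ${\cal B}$ be the box of all $\vartheta\in\R^{L+1}$ with $|\vartheta_\ell|\le\sigma_\ell/2$ for $0\le\ell\le L$. Poisson summation over $\kappa_L,\ldots,\kappa_1$ in turn gives
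\be
\sum_\kappa\nu_w(\kappa)\,e^{2\pi i\vartheta\cdot g}=\exp\Big(2\pi i\vartheta_0-2\pi^2\sum_{\ell\ge1}\vartheta_\ell^2\Big)+O(e^{-cN})\qquad(\vartheta\in{\cal B}).
\label{poisson}
\ee
In particular $\nu_w^{\otimes N}$ has mass $1+o(1)$, and we treat it as a probability measure.

Put $\nu(k)=\prod_i\nu_{w(k)}(k_i^1,\ldots,k_i^L)$. There are at most $\exp(CL^2\log N)$ values of $w$, so $\sum_k\nu(k)\le e^K$. Since $\sum_i(g_i^\ell)^2=N$, we have $\nu(k)=\prod_{\ell\ge1}(2\pi e\sigma_\ell^2)^{-N/2}$. On the other hand, $\Delta=\prod_{\ell<L}N\sigma_\ell^2$ and $\|T\|^2\ge\sum_\ell\beta_\ell^2$. Hence
\[
\cZ e^{-\|T\|^2/2}\le e^K\prod_{\ell=1}^L\Big(\frac{\beta_\ell^2e^{-\beta_\ell^2/N}}{2\pi N\sigma_\ell^2}\Big)^{N/2}\le e^K\nu(k).
\]
For aperiodic arrays satisfying (\ref{typ}), Proposition \ref{llt} and (\ref{PM}) now give
\be
\Prob_M(k)\le\exp\big(K^{13}+\|T\|\,\|\cP M\|\big)\,\nu(k)\le e^{o(N)}\nu(k).
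\label{compare}
\ee
The same holds, uniformly, at each smaller depth.

\begin{lemma}\label{aper}
With high probability $k$ is aperiodic.
\end{lemma}

\begin{pf}
Depth one is automatic. We bound the probability that the array of depth $\ell$ satisfies (\ref{typ}) and is aperiodic, while the array of depth $\ell+1$ is not aperiodic. This event depends only on $k^1,\ldots,k^\ell$, so (\ref{compare}) at depth $\ell$ applies to it. We use the notation above at that depth, and fix $w$.

The matrix to be tested is $X'=(k^0,\ldots,k^\ell)$. With $\vartheta=\sigma^T\phi$ we have $(X'\phi)_i=\vartheta\cdot g_i$ and $|\phi|_{X'}=|\vartheta|$. As $\sigma$ is triangular, an integer translation of $\phi$ brings $\vartheta$ into ${\cal B}$.

If $\vartheta\in{\cal B}$ and $|\vartheta|\ge1/4$, the real part of (\ref{poisson}) is at most $1-c$. Hence $\nu_w(\dz{\vartheta\cdot g}\ge2c_1)\ge c_1$ for an absolute constant $c_1>0$. Choose a $(c_1/K)$-net of these $\vartheta$, of size at most $\exp(CL^2\log N)=e^{o(m)}$. Say that a set $J$ of $m$ nodes {\em passes} if, for each point of the net, some $i\in J$ has $\dz{\vartheta\cdot g_i}\ge2c_1$. Under $\nu_w^{\otimes N}$, disjoint sets pass independently, each with probability at least $1-e^{-cm}$. Among $\lfloor N/m\rfloor$ fixed disjoint sets, at least $N/(2m)$ therefore pass, except with probability $e^{-cN}$.

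If $J$ passes and all $|g_i|\le K$, then $\max_{i\in J}\dz{\vartheta\cdot g_i}\ge c_1$ for every $\vartheta\in{\cal B}$ with $|\vartheta|\ge1/4$. For $0<|\vartheta|<1/4$, apply this to an integer multiple of $\vartheta$ with length in $[1/4,1/2]$. This gives $\max_{i\in J}\dz{\vartheta\cdot g_i}\ge2c_1|\vartheta|$. So $J$ is a good block.

Summing (\ref{compare}) over the remaining arrays and over $w$ bounds the probability in question by $e^{o(N)-cN}$. A sum over $\ell<L$, together with Lemma \ref{arch}, completes the proof.
\end{pf}

\subsection{Simplification of the entropy formula for typical networks}

\begin{pf}[Proof of Theorem \ref{thm1}(b)]
By Lemmas \ref{arch} and \ref{aper}, it remains to show that $\Psi=o(1)$ with high probability under $\Prob_0$. Let $\gamma=(1,\gamma^1,\ldots,\gamma^L)$, where the $\gamma^\ell$ are independent standard Gaussian variables. Let $\psi$ be a monomial of degree at most four.

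Under $\nu_w$, the mean of $\psi(g)1_{|g|\le K}$ is $\E\psi(\gamma)+O(N^{-1/2})$. Indeed, the sums are Riemann sums of mesh at most $4/\sqrt N$, and the truncation removes a superpolynomially small tail. By Hoeffding's inequality, the empirical mean deviates from $\E\psi(\gamma)$ by more than $N^{-1/4}$ with probability at most $e^{-cK^{42}}$. For $M=0$ the first factor in (\ref{compare}) is only $e^{K^{13}}$. Hence, with high probability under $\Prob_0$,
\be
\Big|\frac1N\sum_i\psi(g_i)-\E\psi(\gamma)\Big|\le N^{-1/4}\qquad\mbox{for all such }\psi .
\label{mom}
\ee

Define
\[
\tau(g,\bar g)=\sum_{\ell=1}^L(g^\ell\bar g^{\ell-1}+\bar g^\ell g^{\ell-1}),\qquad V(g,\bar g)=\sum_{\ell=0}^{L-1}\big[(g^\ell)^2+(\bar g^\ell)^2\big].
\]
Then $Ns_{ij}=V(g_i,g_j)$. By (\ref{tri}) and (\ref{typ}), $\sqrt N\,T_{ij}=\tau(g_i,g_j)+O(K^3/\sqrt N)$. Expanding into $O(L^4)$ monomials and using (\ref{mom}), we find
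\[
\Psi=L-\E\Big(\sum_{\ell=1}^L\gamma^\ell\gamma^{\ell-1}\Big)^2-\frac1{24}\E\big[\tau^4-6V\tau^2+3V^2\big]+o(1),
\]
where $\tau$ and $V$ are evaluated at two independent copies of $\gamma$. The first expectation equals $L$.

Given the earlier coordinates, each term of $\tau$ is a centred Gaussian variable, and these conditional variances add up to $V$. Therefore $\E\exp(y\tau-y^2V/2)=1$ for all $y$. The coefficient of $y^4$ shows that the second expectation vanishes.
\end{pf}

Inserting (\ref{typ}) into (\ref{count}) gives the entropy per node of a typical network in the uniform ensemble:
\[
\Omega_L=-\frac{L(L+1)}4\log\frac N4-\frac L2\log(2\pi e)+o(1).
\]

\section{Applications of the entropy formula}

\subsection{Regular graphs and the case $L=1$}

For $L=1$ we have $\Delta=D=N$ and $s_{ij}=2/N$. If $N\equiv1\pmod4$ and all degrees equal $(N-1)/2$, then $T=0$ and $\Psi=\frac12+o(1)$. Formula (\ref{count}) becomes
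\[
{\cal N}=(1+o(1))\sqrt{2e}\;2^{\binom N2}\Big(\frac2{\pi N}\Big)^{N/2},
\]
in agreement with \cite{MW}.

\subsection{Depths at which the hidden variables are invisible}

We prove the negative statements of Theorem \ref{thm2}. In each of them (\ref{range}) holds. Let $\cG$ be the set of pairs $(x,k)$ for which $k$ is aperiodic and (\ref{typ}) holds. By Lemmas \ref{arch} and \ref{aper}, $\cG$ has probability $1-o(1)$.

\begin{pf}[Impossibility of recovery]
Fix $y>0$. For a deterministic unit vector $v$, Hoeffding's inequality bounds the probability of $|F^Tv|\ge y\sqrt N$ by $Ce^{-cy^2N}$. The weight $\nu(k)$ in (\ref{compare}) does not depend on $x$. Hence the probability that $\cG$ holds and $|F^T\hat v(k)|\ge y\sqrt N$ is at most $e^{o(N)}\sum_k\nu(k)e^{-cy^2N}$, which tends to zero.
\end{pf}

\begin{pf}[Impossibility of detection]
Here $\zeta=o(N^{1/4})$. We use the standard method of truncated second moments. Put
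\[
\rho(k)=\E_x\big[\Prob_M(k)1_\cG(x,k)\big]/\Prob_0(k).
\]
Then $\E_0\rho=1-o(1)$, and it suffices to prove that $\E_0\rho^2\le1+o(1)$. Let $x'$ be an independent copy of $x$, with associated matrices $F'$, $\hat M'$ and $M'$. We have
\be
\E_0\rho^2=\E_{x,x'}\sum_k\frac{\Prob_M(k)\Prob_{M'}(k)}{\Prob_0(k)}\,1_\cG(x,k)1_\cG(x',k).
\label{second}
\ee

On $\cG$, each row of $PF$ has length $O(K\zeta/\sqrt N)$, and so $|\cP M|_\infty\le CK\zeta/N$. Replacing $R$ by $T$ in $\Psi_M$ therefore costs $O(K^{10}\zeta/\sqrt N)=o(1)$. The same is true for $M'$ and for $M+M'$. Apply Proposition \ref{llt} to the four mean matrices $0$, $M$, $M'$ and $M+M'$. The terms that are constant or linear in the mean cancel, leaving
\be
\frac{\Prob_M(k)\Prob_{M'}(k)}{\Prob_0(k)}=\Prob_{M+M'}(k)\exp\big(\langle\cP M,\cP M'\rangle+\Xi+o(1)\big),
\label{four}
\ee
where $\Xi=\sum_{i<j}M_{ij}M'_{ij}(T_{ij}^2-s_{ij})$.

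For fixed delocalized $k$, the variable $\Xi$ has mean zero over $(x,x')$. Changing one pair $(x_i,x_i')$ changes it by $O(K^6/N)$. By the bounded differences inequality, $|\Xi|>1/\log N$ has probability at most $\exp(-K^{87})$. On $\cG$, Proposition \ref{llt} gives $\Prob_M(k)/\Prob_0(k)\le\exp(C\sqrt{NL}\,\zeta)\le\exp(K^{76})$. The terms with $|\Xi|>1/\log N$ thus contribute $o(1)$ to (\ref{second}).

For the other terms we use (\ref{PM}) and $\|PF\|,\|PF'\|\le\zeta$:
\begin{align*}
\langle\cP M,\cP M'\rangle&=\tr(P\hat M\hat M')-\tfrac12\tr(P\hat MP\hat M')+o(1)\\
&\le C\zeta^2\|F^TF'\|/N+C\zeta^4/N+o(1).
\end{align*}
This bound does not involve $k$, and $\sum_k\Prob_{M+M'}(k)=1$. Hence
\[
\E_0\rho^2\le(1+o(1))\,\E\exp\big(C\zeta^2\|F^TF'\|/N\big)+o(1).
\]
Each of the $r^2$ entries of $F^TF'$ is a sum of $N$ independent, bounded, centred variables. Since $\zeta^2=o(\sqrt N)$, the expectation tends to one.
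\end{pf}

For $\lambda\le1$ this is a real loss of information. Take $r=1$, and let $f_1$ be the centred and normalized indicator of a community of probability $y\le1/2$. If $\lambda^2\ge Cy\log(1/y)$, Hoeffding's inequality and a union bound show that the densest set of $\lfloor yN/2\rfloor$ nodes detects the community from the full network. For any $0<\lambda\le1$ this holds when $y$ is small, yet by Theorem \ref{thm2}(a) the first $N^{1/1000}$ generalized degrees of all nodes do not detect it.

\subsection{Depths at which the hidden variables are visible}

Let $\lambda>1$. Further levels can be ignored, so we may take $L=\lceil(\frac14+\epsilon)\log_\lambda N\rceil$ or $L=\lceil(\frac12+\epsilon)\log_\lambda N\rceil$. Then $\delta=N^{-1/2+o(1)}$. Property (O) and the estimates (\ref{v}) and (\ref{b}) remain available, since they did not use (\ref{range}). Define $\eta\in\R^r$ by
\[
\eta_a=\sum_{j=0}^L\lambda_a^{-j}\,u_a^T\chi_j(H_0)e\quad\mbox{if }|\lambda_a|=\lambda,\qquad\eta_a=0\quad\mbox{otherwise}.
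\]

\begin{lemma}\label{anti}
With high probability $|\eta|\ge N^{-1/2}/\log N$.
\end{lemma}

\begin{pf}
We use Chatterjee's perturbation method \cite{Cha}. Assume that $|\lambda_1|=\lambda$, and put $d_i=f_1(x_i)+\sup|f_1|\ge0$. For fixed $y\in[0,1]$, obtain $\xi^y$ from $\xi$ by forcing each pair $ij$ to be a link, independently with probability $y(d_i+d_j)/N$. Given $x$, the relative entropy between the laws of $\xi^y$ and $\xi$ is $O(y^2)$. Their total variation distance is therefore at most $Cy$. Let $\eta_1^y$ be $\eta_1$ evaluated at $\xi^y$, that is, with $H_0$ replaced by $H_0+E$, where $E=(\xi^y-\xi)/\sqrt N$.

With high probability no node gains more than $\log N$ links, so $\|E\|_\op\le2N^{-1/2}\log N$. The matrices $\chi_j(H_0)$ and $\chi_j(H_0+E)$ then have operator norm $O(L)$. Using (\ref{duhamel}) twice,
\[
\eta_1^y-\eta_1=\sum_{j+j'<L}\lambda_1^{-j-j'-1}\,(\chi_j(H_0)u_1)^TE\,\chi_{j'}(H_0)e+O(N^{-1+o(1)}).
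\]
Given $x$ and $\xi$ satisfying (O), each bilinear form here has variance $O(N^{-2})$. The conditional mean of $E_{ij}$ is $yN^{-3/2}(d_i+d_j)(1-\xi_{ij})$ for $i\neq j$. Since $\|\xi\|_\op=O(\sqrt N)$, the conditional mean of $E$ is within $O(1/N)$ in operator norm of
\[
yN^{-1/2}\big(u_1e^T+eu_1^T+2\sup|f_1|\,ee^T\big).
\]
By (O), only the term $j=j'=0$ survives. Thus $\sqrt N(\eta_1^y-\eta_1)\to y/\lambda_1$ in probability.

Fix an integer $n$, and take $y=0,n^{-2},\ldots,(n-1)n^{-2}$. With high probability at most one of the $n$ events $\sqrt N|\eta_1^y|\le1/\log N$ occurs. Their probabilities differ from that of the first by at most $C/n$. The first therefore has probability at most $(1+C)/n+o(1)$, and $n$ is arbitrary.
\end{pf}

\begin{pf}[Completion of the proof of Theorem \ref{thm2}]
Choose $\lambda'\in(1,\lambda)$ larger than every $|\lambda_a|$ that is less than $\lambda$. By (\ref{b}) and Lemma \ref{anti}, uniformly in $\ell\le L$,
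\[
b_\ell=\Lambda^\ell\eta+O\big(\delta(\lambda')^\ell+L^3\delta^2\lambda^\ell\big)=\Lambda^\ell\eta+o\big(\lambda^L|\eta|/L\big).
\]
By (O) and (\ref{v}),
\[
|v_L|^2=(1+O(L\delta))\Big(1+\sum_{j<L}|\Lambda b_j|^2\Big)=(1+O(L\delta))\Big(1+(1+o(1))\frac{\lambda^{2L}|\eta|^2}{1-\lambda^{-2}}\Big).
\]

If $\lambda^L\ge N^{1/4+\epsilon}$, then $|v_L|^2>1+N^{-1/2+\epsilon}$ with high probability. Under $\Prob_0$, property (O) gives $|v_L|^2=1+O(\delta)$. Since $v_L$ is a function of $k$, the hidden variables are detectable.

If $\lambda^L\ge N^{1/2+\epsilon}$, then $\lambda^L|\eta|\to\infty$ in probability. The vector $\hat v=v_L/|v_L|$ satisfies $N^{-1}|F^T\hat v|^2=|b_L|^2/|v_L|^2\to1-\lambda^{-2}$.
\end{pf}

The estimator is the classical Chebyshev iteration. Its limiting overlap is that of the outlying eigenvector of a spiked Wigner matrix \cite{BGN}.

\section{Conclusions}

We have counted the networks with given generalized degrees up to a factor $1+o(1)$, for almost all networks and for depths up to $N^{1/1000}$. For a typical network the answer depends only on the total walk counts $w_0,\ldots,w_{2L}$.

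At this precision the entropy decides when generalized degrees are useful for community detection in the ensembles (\ref{ens}). At or below the spectral threshold they are asymptotically uninformative throughout this range of depths, even in cases where the full network reveals a community. Above it, detection requires depth $\frac14\log_\lambda N$ and recovery twice that.

The exponent $1/1000$ has not been optimized. Some restriction on the depth is needed, since $N$ levels determine almost every network. Our proofs use density $1/2$, where the third cumulant of a link vanishes to leading order. We make no claim for other densities, or for the sparse regime studied in \cite{BCP}.

\end{document}
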